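# The Optimal Trade-off between Calibrated Volume and Dimension of Convex Surrogates for the Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex surrogate for classification over $n$ outcomes needs $n-1$ dimensions to be calibrated at every label distribution. Nueve, Waggoner, Kimpara and Finocchiaro showed that polytope embeddings of much smaller dimension remain calibrated on a low-noise region of positive volume. That region is an exponentially small part of the simplex. We determine how large the calibrated region can be. Whenever $d\gg(\ln\ln n)^2$, the largest fraction of the simplex on which a $d$-dimensional convex surrogate can be calibrated is
$$(1+o(1))\Big(1-e^{-d\ln^2 n/(2n)}\Big).$$
The upper bound holds for every convex loss and every link. It is attained by smooth losses whose Hessians are arbitrarily close to the identity. In particular, calibration on a $1-o(1)$ fraction of the simplex is possible exactly when $d\gg n/\ln^2 n$. In contrast, every polytope embedding with $d=o(n)$ is calibrated on a vanishing fraction.

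## 1 Introduction

Classifiers over $n$ outcomes are usually trained by minimizing a convex *surrogate loss* on $\mathbb R^d$ and passing the result through a *link* to obtain a label. The pair is *calibrated* at a label distribution $p$ if near-minimizers of the expected surrogate loss are linked to the mode of $p$. Calibration at every $p$ requires $d\ge n-1$ [14], which is costly for large $n$.

Nueve et al. [12] proposed giving up part of the simplex in return for a smaller $d$. They proved that every polytope embedding, trained with square loss, is calibrated on a set of positive Lebesgue measure [12, §3.3]. With a suitable link, this set contains a low-noise region
$$\Theta_\alpha=\{p:\max_y p_y\ge 1-\alpha\}$$
for some $\alpha<1/2$ [12, §4.1]. Binary encoding reaches every $\alpha<1/2$ in logarithmic dimension, and Agarwal and Agarwal [1] gave an earlier low-noise surrogate of logarithmic dimension.

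These results leave open how much of the simplex a given dimension can cover. The set $\Theta_\alpha$ is only a fraction $n\alpha^{n-1}$ of it. Simply estimating $d$ of the $n$ probabilities covers a fraction $d/n$.

Other work does not address this question. The dimension lower bounds of [7, 14] examine a level set through one specially chosen distribution, and say nothing about typical ones. More recently, Khurana et al. [10] gave consistency conditions for differentiable surrogates. Zhang [18] traded dimension against an additive regret tolerance for the Jaccard loss, and Struminsky et al. [16] had earlier studied regret bounds for inconsistent surrogates. We know of no earlier bound on the volume of the calibrated region of a general convex surrogate.

We find the optimal volume, including its leading constant (Theorem 1). First, we generalize polytope embeddings so that later coordinates may depend on earlier ones, and we realize these embeddings by a single convex loss (§3). The optimal volume can be reached while keeping calibration on all of $\Theta_\alpha$ (Corollary 4). Next, we prove that no convex surrogate does better (§4). Lower bounds for adaptive linear measurements [2, 13] do not apply here, since a convex minimizer need not arise from a sequence of linear measurements. Finally, we show that polytope embeddings need linear dimension to cover any constant fraction of the simplex (Theorem 9).

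## 2 Background and Notation

The labels are $\mathcal Y=[n]$, and $t=\ln n$ throughout. We write $\operatorname{vol}$ for the uniform probability measure on the simplex $\Delta_{\mathcal Y}$. If $x_1,\dots,x_n$ are independent standard exponentials, then $p=x/\sum_yx_y$ has law $\operatorname{vol}$, and $\operatorname{mode}(p)=\arg\max_yp_y$ is almost surely a single label.

Scalar functions act on vectors coordinatewise, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm HS}$ is the Frobenius norm.

### 2.1 Calibration, Volume, and Prediction Dimension

A *convex pair* of dimension $d$ consists of a loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R$, convex in its first argument, and an arbitrary link $\psi:\mathbb R^d\to\mathcal Y$. Put $L(u;p)=\sum_yp_yL(u,y)$.

**Definition 1 (Calibrated Region).** The calibrated region of $(L,\psi)$ is
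$$\operatorname{Cal}(L,\psi)=\Big\{p\in\Delta_{\mathcal Y}:\ \inf_{u:\,\psi(u)\notin\operatorname{mode}(p)}L(u;p)>\inf_uL(u;p)\Big\}.$$
We let $V(n,d)$ be the supremum of its volume over all convex pairs of dimension $d$.

This is the largest set over which the pair is $\ell_{0\text{-}1}$-calibrated in the sense of [12]. It is Borel, because infima of linear functions are upper semicontinuous.

For upper bounds we may assume that $\psi$ is Borel. Indeed, replace $\psi(u)$ by the least $y$ such that $u$ lies in the closure of $\psi^{-1}(y)$. Since $L$ is continuous, the calibrated region does not shrink.

**Definition 2 (Near-Square Loss).** A loss is $\epsilon$-*near-square* if it is smooth and $(1-\epsilon)I\preceq\nabla_u^2L(u,y)\preceq(1+\epsilon)I$ for all $u$ and $y$.

Up to scaling and additive constants, the losses of [12] are $L^2_\varphi(u,y)=\frac12\|u-v_y\|^2$, where the $v_y$ are the vertices of a polytope. They are $0$-near-square, and their expected loss is minimized at $\varphi(p)=\sum_yp_yv_y$.

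**Theorem 1.** *Let $\Phi(n,d)=1-\exp\!\big(-\frac{d\ln^2n}{2n}\big)$, let $d=d(n)\ge1$, and let $n\to\infty$.*

*(a) Suppose $d/(\ln\ln n)^2\to\infty$. For every $\epsilon\in(0,1)$ there are $\epsilon$-near-square losses of dimension $d$, and links, whose calibrated regions have volume at least $(1-o(1))\Phi(n,d)$.*

*(b) For every sequence $d(n)$, we have $V(n,d)\le(1+o(1))\Phi(n,d)$.*

## 3 Adaptive Embeddings and Existence of Large Calibrated Regions

A polytope embedding takes $d$ linear measurements of $p$, all fixed in advance. We show that a convex loss can also simulate measurements chosen in sequence (§3.1). We then choose measurements that find the mode (§3.2) and restore the low-noise guarantee (§3.3). Omitted proofs are in Appendix A.

### 3.1 Adaptive Embedding Construction

**Construction 1 (Adaptive Embedding).** Split $u\in\mathbb R^d$ into blocks $u_1,\dots,u_J$ with $u_j\in\mathbb R^{d_j}$. Choose maps $\varphi_j(u_{<j},y)\in\mathbb R^{d_j}$ and a link $\psi$. Define $\Gamma(p)\in\mathbb R^d$ block by block:
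$$\Gamma_j(p)=\sum_yp_y\,\varphi_j(\Gamma_{<j}(p),y).$$
The embedding is *stable* at $p$ if the following hold:

- $\psi(\Gamma(p))$ is the unique mode of $p$;
- $\psi$ is constant near $\Gamma(p)$;
- each $\varphi_j(\cdot,y)$ is constant near $\Gamma_{<j}(p)$.

The stable set is relatively open, and $\Gamma$ is continuous on it. Eliciting one statistic given another is known as conditional elicitation [6]. We merge the stages using rapidly decreasing weights, as in lexicographic optimization.

**Proposition 2.** *Let $\mathcal K$ be a compact subset of the stable set of a $d$-dimensional adaptive embedding. For every $\epsilon\in(0,1)$, some $\epsilon$-near-square loss of dimension $d$, with a suitable link, is calibrated on $\mathcal K$.*

*Proof.* The compact set $\Gamma_{<j}(\mathcal K)$ lies in the open set where $\varphi_j$ is locally constant. Multiply $\varphi_j$ by a smooth, compactly supported cutoff in that open set which equals $1$ on $\Gamma_{<j}(\mathcal K)$. This leaves $\Gamma$ unchanged on $\mathcal K$. So we may assume that each $\varphi_j$ is smooth and bounded, with bounded derivatives.

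Let $\chi(z)=\rho(\|z\|^2/M^2)z$, where $\rho\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. As $M\to\infty$, we have $D\chi=O(1)$ and $D^2\chi=O(1/M)$ uniformly. For $\lambda\in(0,1)$ set
$$L(u,y)=\sum_{j=1}^J\lambda^{2j}\Big(\tfrac12\|u_j\|^2-\langle\chi(u_j),\varphi_j(u_{<j},y)\rangle\Big).$$
We use $v_j=\lambda^ju_j$ as the report coordinates. The quadratic terms then sum to $\frac12\|v\|^2$. The second derivative of the $j$th remaining term in blocks $v_i,v_k$, with $i,k\le j$, carries the factor $\lambda^{2j-i-k}$. It is $O(1/M)$ if $i=k=j$, and $O_M(\lambda)$ otherwise. Hence $L$ is $\epsilon$-near-square in $v$ if we take $M$ large and then $\lambda$ small.

The minimizer of $L(\cdot;p)$ satisfies
$$u_j=D\chi(u_j)^\top\sum_yp_y\varphi_j(u_{<j},y)+O_M(\lambda^2).$$
For large $M$ and small $\lambda$ this forces $\|u_j\|<M$, so $D\chi(u_j)=I$. By induction on $j$, the minimizer tends to $\Gamma(p)$ uniformly in $p$ as $\lambda\to0$.

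By compactness, there is $r>0$ such that $\psi$ is constant on the $r$-ball about each point of $\Gamma(\mathcal K)$. For small $\lambda$ the minimizer lies within $r/2$ of $\Gamma(p)$. By strong convexity every minimizing sequence converges to it, which gives calibration on $\mathcal K$. ∎

### 3.2 Calibrated Regions via Sequential Tests

For a uniformly random $p$, the entries of $np-\mathbf 1$ have variance about $1$, and the largest is about $t$. We search for the largest entry by running Wald's sequential test [17] on all labels at once, using random linear measurements of the labels not yet rejected.

Coordinatewise sequential tests and repeated discarding are known tools in sparse recovery [8, 11]. The adaptive algorithms of [9] already find such an entry with $n/t^2$ measurements, up to lower-order factors. We need the exact constant.

**Proposition 3.** *Fix $b>0$ and $\epsilon\in(0,1)$. Let $m=m(n)\le n$, and suppose that $D=m/t^2$ satisfies $D/(\ln t)^2\to\infty$. For large $n$, some adaptive embedding of dimension at most $(2b+\epsilon)D$ has a stable set of volume at least $(1-e^{-b}-\epsilon)\,m/n$.*

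*Proof of Theorem 1(a).* An open set has compact subsets of nearly the same volume, and unused coordinates can be given the loss $\frac12u_i^2$. By Proposition 2, it therefore suffices to find stable sets of the claimed volume in dimension at most $d$.

Passing to subsequences, assume that $c_n=dt^2/(2n)$ tends to some $c\in[0,\infty]$.

If $c>0$, apply Proposition 3 with $m=n$ and $2b+\epsilon<2c$. Then let $\epsilon\to0$ and $b\to c$.

If $c=0$, take $m=\lfloor dt^2/(2b+\epsilon)\rfloor$, which is eventually at most $n$. The resulting volume is at least
$$(1-o(1))\,\frac{2(1-e^{-b}-\epsilon)}{2b+\epsilon}\,c_n .$$
The fraction tends to $1$ as $\epsilon\to0$ and then $b\to0$. Since $c_n\ge\Phi(n,d)$, the claim follows. ∎

### 3.3 Retaining Calibration under Low Noise

**Corollary 4.** *Fix $\alpha<1/2$ and suppose $d/(\ln\ln n)^2\to\infty$. There are convex pairs of dimension $d$ whose calibrated regions contain $\Theta_\alpha$ and have volume at least $(1-o(1))\Phi(n,d)$. If $d/\ln n\to\infty$, the losses can be taken $\epsilon$-near-square for any $\epsilon\in(0,1)$.*

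*Proof.* To a loss from Theorem 1(a), add two losses in separate coordinates. The first is $\frac12(u'-(-1)^y)^2$. The second, in a block $u''$, is calibrated on $\Theta_\alpha$. For it we may take $|u''-y|$ with the rounding link, since a label of mass above $1/2$ is the unique median. To remain near-square, we instead take binary encoding in $\lceil\log_2n\rceil$ coordinates with the sign link. Under the respective hypotheses this uses $o(d)$ coordinates, which changes $\Phi$ by a factor $1-o(1)$.

Link using $u''$ if $|u'|>\frac12-\alpha$, and use the original link otherwise. A minimizing sequence for the sum is minimizing in each block, so $u'$ converges to $\sum_y(-1)^yp_y$. On $\Theta_\alpha$ this limit has absolute value at least $1-2\alpha$, so the pair is calibrated there. Under $\operatorname{vol}$ its second moment is at most $1/n$. By Chebyshev's inequality, the original region loses volume $O(1/n)=o(\Phi(n,d))$. ∎

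Thus the low-noise guarantee of [12] can be extended to a region of asymptotically maximal volume.

## 4 Bounding the Calibrated Region of Every Convex Surrogate

We reduce Theorem 1(b) to the problem of locating one large coordinate planted among independent ones (§4.1). We then show that conditioning on a convex minimizer leaves the coordinates nearly uncorrelated (§4.2). This lets us raise a typical coordinate to height about $t$ without moving the minimizer, at a computable cost in probability density (§4.3).

### 4.1 Reduction to a Planted Label

Fix $\epsilon\in(0,1/4)$. Choose a nonzero, nonnegative $\tau\in C_c^\infty(0,\infty)$ with
$$\int\tau'(s)^2e^{-s}\,ds\le(1+\epsilon)\Big(\int\tau(s)e^{-s}\,ds\Big)^2.$$
Such a function is obtained by approximating $s\mapsto s$, for which both integrals equal $1$.

For small $\eta>0$, let $\mathcal I=(0,1/\eta)$, and let $\delta(s)$ be the distance from $s$ to $\partial\mathcal I$. On $\mathcal I$ define
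$$B(s)=\big(\eta/\delta(s)-1\big)_+^{11},\qquad \theta=\int_{\mathcal I}e^{-s-B(s)}ds,\qquad U(s)=s+B(s)+\ln\theta .$$
Then $U$ is convex and $C^2$. The function $\nu=e^{-U}$, extended by zero, is a probability density. Choose $\eta$ so small that $\theta\ge1-\epsilon$ and $B$ vanishes on a neighborhood of $\operatorname{supp}\tau\subset\mathcal I$. After rescaling $\tau$,
$$\mathbb E_\nu\tau=1,\qquad \kappa:=\mathbb E_\nu\tau'^2\le1+\epsilon .$$
In this section, constants $C$ and the meaning of "large $n$" depend only on these choices.

**Proposition 5.** *Let $n$ be large, $n/2\le N\le n$, $1\le d\le n$, $s\in[1/\eta,3t]$ and $\sigma>0$. Let $L_0,\dots,L_N$ be smooth convex functions on $\mathbb R^d$, with $L_1,\dots,L_N$ strongly convex. For $x\in(0,\infty)^{N+d}$, let $u=u(x)$ minimize*
$$L_0(u)+\sum_{y=1}^Nx_yL_y(u)+\sigma\sum_{i=1}^dx_{N+i}u_i. \tag{1}$$
*Under $\Pr_{a,s}$, let $x_a=s$ and let the other coordinates be independent with density $\nu$. Then every Borel link $\psi$ satisfies*
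$$\frac1N\sum_{a=1}^N\Pr_{a,s}[\psi(u)=a]\le1-\exp\Big(-\frac{\kappa ds^2}{2N}\Big)+\frac{Cdt^{1.8}}N .$$

*Proof of Theorem 1(b), given Proposition 5.* Put $c=dt^2/(2n)$. If $c>t^{0.1}$, then $\Phi(n,d)=1-o(1)$ and there is nothing to prove. Assume $c\le t^{0.1}$, so that $d\le n$.

**Part 1 (Smoothing).** Let $(L,\psi)$ be a convex pair with Borel link. Obtain $L^\sigma$ by convolving $L$ with a symmetric mollifier of radius $\sigma$ and adding $\sigma\|u\|^2$. Let $x\in\mathbb R^n$ have independent standard exponential coordinates, and let $\xi\sim\nu^{\otimes d}$ be independent of $x$. Let $u_\sigma$ minimize
$$\sum_yx_yL^\sigma(u,y)+\sigma\langle\xi,u\rangle .$$
As $\sigma\to0$, this objective converges pointwise to $\sum_yx_yL(u,y)$. By Jensen's inequality and completing the square, it is at least $\sum_yx_yL(u,y)-\sigma\|\xi\|^2/(4\sum_yx_y)$. So $u_\sigma$ is a minimizing sequence for $L(\cdot;p)$, where $p=x/\sum_yx_y$. Writing $a$ for the mode, Fatou's lemma along a sequence $\sigma\to0$ gives
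$$\operatorname{vol}\operatorname{Cal}(L,\psi)\le\liminf_{\sigma\to0}\Pr[\psi(u_\sigma)=a].$$

**Part 2 (Planting).** Mark each label $y$ independently with probability $e^{-B(x_y)}$, taken to be zero if $x_y\notin\mathcal I$. Let $\mathcal H$ consist of the marked labels together with $a$. Put $N=|\mathcal H|$ and $s=x_a$. Except with probability $O(n^{-2})$, we have $N\ge(1-2\epsilon)n$ and $s\in[1/\eta,3t]$.

On this event, condition on $\mathcal H$, on $s$, and on the coordinates outside $\mathcal H$. Then $a$ is uniform in $\mathcal H$, and the other coordinates in $\mathcal H$ are independent with density $\nu$. Proposition 5 applies with $L_0=\sum_{y\notin\mathcal H}x_yL^\sigma(\cdot,y)$. Since $\mathbb Es^2=(1+o(1))t^2$, concavity gives, uniformly in $\sigma$ and in the pair,
$$\Pr[\psi(u_\sigma)=a]\le1-\exp\Big(-(1+o(1))\frac{1+\epsilon}{1-2\epsilon}\,c\Big)+Cct^{-0.2}.$$
The last term is $o(1-e^{-c})$, because $c\le(1+c)(1-e^{-c})$ and $c\le t^{0.1}$. Also $1-e^{-\lambda c}\le\lambda(1-e^{-c})$ for $\lambda\ge1$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

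### 4.2 Conditioning on a Convex Minimizer

We now work in the setting of Proposition 5. Unsubscripted $\Pr$ and $\mathbb E$ refer to $x\sim\nu^{\otimes(N+d)}$.

Level sets of convex losses contain flats of codimension at most $d$ [7, 14]. We need the conditional *distribution* on such a flat. The random linear term in (1) makes it computable, as in objective perturbation [4].

**Lemma 6.** *There is a random variable $\omega$ that determines $u$, a set $F\subseteq[N+d]$ omitting at most $d$ indices, and an affine space $E_\omega=\{x_F:Gx_F=g_0\}$ with $G\in\mathbb R^{d\times F}$ of rank $d$, such that the following holds. Given $\omega$, the vector $x_F$ has density proportional to $\prod_{y\in F}\nu(x_y)$ on $E_\omega$.*

*Proof.* Stationarity in (1) says that
$$(x_{N+1},\dots,x_{N+d})=-\sigma^{-1}\Big(\nabla L_0(u)+\sum_{y\le N}x_y\nabla L_y(u)\Big). \tag{2}$$
For fixed $x_1,\dots,x_N$, strong convexity makes the right side a diffeomorphism of $\mathbb R^d$ in $u$. Its absolute Jacobian is
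$$\sigma^{-d}\det\Big(\nabla^2L_0(u)+\sum_{y\le N}x_y\nabla^2L_y(u)\Big)=\sum_{\beta\in\mathbb N_0^N,\ |\beta|\le d}c_\beta(u)x^\beta .$$
Every $c_\beta(u)$ is nonnegative. To see this, write each Hessian as a sum of positive semidefinite rank-one matrices and apply the Cauchy–Binet formula.

Given $x$, draw $\beta$ with probability proportional to $c_\beta(u)x^\beta$. The joint density of $(x_1,\dots,x_N,u,\beta)$ is
$$c_\beta(u)\,x^\beta\prod_{y=1}^{N+d}\nu(x_y), \tag{3}$$
where the last $d$ coordinates are given by (2). Let $T=\operatorname{supp}\beta$, $F=[N+d]\setminus T$ and $\omega=(u,\beta,x_T)$. The factor $c_\beta(u)x^\beta$ depends only on $\omega$. Given $\omega$, equation (2) is an affine constraint of rank $d$ on $x_F$. ∎

We define $\omega$ in the same way under $\Pr_{a,s}$. Formula (3) then holds with $x_a=s$ and with the factor $\nu(x_a)$ deleted.

From here on, vectors and matrices are indexed by $F$. For a bounded $C^1$ field $X:\mathcal I^F\to\ker G$, put
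$$\operatorname{div}_\nu X=\operatorname{div}X-\langle U'(x),X\rangle .$$
The range of $DX$ lies in $\ker G$, so $\operatorname{div}X$ is also the divergence along $E_\omega$. The conditional density vanishes at the boundary of the bounded convex set $E_\omega\cap\mathcal I^F$. Whenever $\operatorname{div}_\nu X$ is integrable, the divergence theorem therefore gives
$$\mathbb E[\operatorname{div}_\nu X\mid\omega]=0. \tag{4}$$
Combining (4) with Stein's equation [15] yields the following estimate, proved in Appendix A.2.

**Lemma 7.** *Let $f\in C^1(\mathcal I)$ have $f,f'$ bounded and $\mathbb E_\nu f=0$. Let $A=A(\omega)$ satisfy $0\preceq A\preceq I$ and $\operatorname{tr}A\le d$. Then*
$$\mathbb E\big[f(x)^\top Af(x)\big]\le C_f\,d,$$
*where $C_f$ depends only on $\nu$ and the bounds on $f$ and $f'$.*

We also use a reweighting result of Cohen et al.

**Lemma 8 ([5, Lemma 1]).** *For every matrix $G$ with $d$ rows and every $\ell>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\ell$ of them different from $1$, such that the orthogonal projection $\Pi$ onto the row space of $GW$ has all diagonal entries at most $\ell$.*

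These conditions are semialgebraic, so $W$ can be chosen as a Borel function of $G$.

### 4.3 Moving Mass within a Level Set

We compare two parallel slices of $E_\omega$ by transporting one into the other. Ball, Barthe and Naor [3] used such comparisons to bound Fisher information.

*Proof of Proposition 5.* Apply Lemma 8 with $\ell=t^{-3/2}$, and define
$$S=\{a\in F\cap[N]:\ W_{aa}=1,\ a\ne\psi(u)\}.$$
This set is determined by $\omega$, and $|[N]\setminus S|\le3d/\ell$. Note that $\operatorname{tr}\Pi\le d$.

**Part 1 (A field that raises one coordinate).** Fix $\omega$ and $a\in S$. Put
$$r=\Pi e_a-\Pi_{aa}e_a,\qquad Q=\operatorname{diag}(\tau(x)-\mathbf 1),\qquad \lambda=\frac{1-r^\top Qr}{1-\Pi_{aa}},$$
$$X(x)=W(I-\Pi)(\lambda e_a-Qr).$$
Then $GX=0$ and $X_a=1$. Since $r_a=0$, the field does not depend on $x_a$. For $y\ne a$,
$$X_y=W_{yy}\big(-\tau(x_y)r_y+z_y\big),\qquad\text{where } z=(1-\lambda)r+\Pi Qr. \tag{5}$$
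We have $\|r\|^2\le\Pi_{aa}\le\ell$, $\|r\|_\infty\le\ell$, $|1-\lambda|\le C\Pi_{aa}$ and $\|\Pi e_y\|^2\le\ell$. Hence
$$|X_y|\le C\ell\quad(y\ne a),\qquad \|z\|\le\|\Pi Q\Pi e_a\|+C\Pi_{aa}^{3/2}. \tag{6}$$
Differentiating gives $DX=-WR\operatorname{diag}(\tau'(x)\circ r)$, where
$$R=I-\Pi-\frac{(I-\Pi)e_ae_a^\top(I-\Pi)}{1-\Pi_{aa}}$$
is an orthogonal projection. Therefore, on all of $\mathbb R^F$,
$$\|DX\|\le C\ell,\qquad\|DX\|_{\rm HS}^2\le\sum_y\Pi_{ay}^2\,\tau'(x_y)^2. \tag{7}$$

**Part 2 (Changing variables).** Fix $s_0\in\mathcal I$ and put $h=s-s_0\in(0,s]$. Consider the map $x\mapsto x'=x+hX(x)$. It sends the slice $E_\omega\cap\{x_a=s_0\}$ into the slice $E_\omega\cap\{x_a=s\}$. It is injective, because $h\|DX\|\le Ct^{-1/2}<1$.

The range of $DX$ is parallel to the slices, so the Jacobian is $\det(I+hDX)$. The power series of the logarithm and the bound $|\operatorname{tr}M^j|\le\|M\|_{\rm HS}^2\|M\|^{j-2}$ for $j\ge2$ give
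$$\ln\det(I+hDX)\ge h\operatorname{div}X-\tfrac12s^2(1+Ct^{-1/2})\|DX\|_{\rm HS}^2 .$$

Let $\mathcal G$ be the event that $\delta(x_y)\ge t^{-1/10}$ for all $y\in[N+d]$. By the definition of $B$,
$$\Pr[\mathcal G^c]\le Cn\exp(-t^{1.1}/C)\le n^{-20}.$$
On $\mathcal G$, each coordinate $y\ne a$ moves by at most $Ct^{-1/2}$. It therefore stays in $\mathcal I$, and $U''\le Ct^{1.3}$ along its path. If $x_y\in\operatorname{supp}\tau$, then $U$ is affine along that path. Otherwise $|X_y|\le|z_y|$ by (5). Taylor's theorem gives
$$\sum_{y\ne a}\big(U(x'_y)-U(x_y)\big)\le h\sum_{y\ne a}U'(x_y)X_y+Ct^{3.3}\|z\|^2 .$$
So on $\mathcal G$, the Jacobian times $\prod_{y\ne a}\nu(x'_y)/\nu(x_y)$ is at least $e^{\Lambda_a}$, where
$$\Lambda_a=(s-x_a)\big(\operatorname{div}_\nu X+U'(x_a)\big)-\frac{s^2}2(1+Ct^{-1/2})\sum_y\Pi_{ay}^2\tau'(x_y)^2-Ct^{3.3}\|z\|^2 .$$
The map fixes $\omega$, and hence fixes both $S$ and the factor $c_\beta(u)x^\beta$ in (3). Change variables in (3), integrate over all $\omega$ with $a\in S$, and average $s_0$ against the probability density $\tau\nu$. This gives
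$$\Pr_{a,s}[\psi(u)\ne a]\ \ge\ \Pr_{a,s}[a\in S]\ \ge\ \mathbb E\big[\tau(x_a)\mathbf 1_{\mathcal G}\mathbf 1_{a\in S}\,e^{\Lambda_a}\big]. \tag{8}$$

**Part 3 (Averaging the exponent).** We bound the three terms of $\mathbb E\sum_{a\in S}\tau(x_a)\Lambda_a$. Recall that $X$ and $z$ depend on $a$.

For the first term, let $g(v)=(s-v)\tau(v)$ and $f=(gU'-g')/s$. Then $\mathbb E_\nu f=0$, and $f,f'$ are bounded uniformly in $s$. Applying (4) to the field $g(x_a)X$ gives
$$\mathbb E\big[g(x_a)\big(\operatorname{div}_\nu X+U'(x_a)\big)\,\big|\,\omega\big]=s\,\mathbb E[f(x_a)\mid\omega].$$
The sum of $f(x_a)$ over all $a\in[N]$ has mean zero. The indices outside $F$ contribute $O(d)$ to it. The other indices outside $S$ form a set $S'$ of size at most $3d/\ell$. Lemma 7, with $A$ the projection onto the indicator vector of $S'$, gives
$$\mathbb E\Big|\sum_{a\in S'}f(x_a)\Big|\le Cd/\sqrt\ell .$$
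So the first term contributes at least $-Cdt^{1.75}$.

For the second term, let $H=\Pi\circ\Pi$. This matrix is positive semidefinite, with nonnegative entries and row sums $\Pi_{yy}$. Hence $\|H\|\le\ell$, $\operatorname{tr}H\le\ell d$ and $\mathbf 1^\top H\mathbf 1\le d$. Define the seminorm $|v|_H=(\mathbb E\,v^\top Hv)^{1/2}$ on random vectors. Lemma 7 with $A=H/\ell$ gives
$$|\tau(x)-\mathbf 1|_H\le C\sqrt{\ell d},\qquad|\tau'(x)^2-\kappa\mathbf 1|_H\le C\sqrt{\ell d}.$$
By nonnegativity of the summands and Cauchy–Schwarz,
$$\mathbb E\sum_{a\in S}\tau(x_a)\sum_y\Pi_{ay}^2\tau'(x_y)^2\le|\tau(x)|_H\,|\tau'(x)^2|_H\le(\kappa+C\sqrt\ell)\,d .$$
So the second term contributes at least $-\kappa ds^2/2-Cdt^{1.5}$.

For the third term, note that $\mathbb E\|\Pi Q\Pi\|_{\rm HS}^2=|\tau(x)-\mathbf 1|_H^2\le C\ell d$. By (6), $\mathbb E\sum_{a\in S}\|z\|^2\le C\ell d$. So the third term contributes at least $-Cdt^{1.8}$.

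Finally, we restrict to $\mathcal G$. This only increases the last two contributions. By (6), (7) and $U'\in L^2(\nu)$, the sum of the first terms has $L^2$ norm $O(n^2)$, so its mean changes by $O(n^{-8})$. Altogether,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{a\in S}\tau(x_a)\Lambda_a\Big]\ge-K,\qquad K=\tfrac12\kappa ds^2+Cdt^{1.8}.$$

**Part 4 (Applying Jensen's inequality).** Let $N'=\mathbb E[\mathbf 1_{\mathcal G}\sum_{a\in S}\tau(x_a)]$. Since $\tau$ is bounded and nonnegative with mean $1$, we have $N-Cd/\ell\le N'\le N$. If $N'=0$, then $N\le Cd/\ell$ and the claim is trivial. Otherwise, (8) and Jensen's inequality give
$$\sum_{a=1}^N\Pr_{a,s}[\psi(u)\ne a]\ge N'e^{-K/N'}.$$
The function $v\mapsto v(1-e^{-K/v})$ is increasing, so
$$\sum_{a=1}^N\Pr_{a,s}[\psi(u)=a]\le(N-N')+N(1-e^{-K/N}).$$
Dividing by $N$ proves the proposition. ∎

Consequently, when $d=o(n/\ln^2n)$, every convex surrogate fails to be calibrated on almost all of the simplex.

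## 5 Polytope Embeddings Require Linear Dimension

The losses in Theorem 1(a) have Hessians arbitrarily close to the identity. We now show that exact square losses cannot reach constant volume in sublinear dimension, whatever the polytope and link.

**Theorem 9.** *There is an absolute constant $C$ such that, for all $1\le d\le n$, all $v_1,\dots,v_n\in\mathbb R^d$ and every link $\psi$,*
$$\operatorname{vol}\operatorname{Cal}(L^2_\varphi,\psi)\le C\,\frac dn\ln^2\frac{en}d .$$

*Proof.* We may assume $n\ge10d$. Put $K=\lfloor n/(5d)\rfloor$. Let $x$ have independent standard exponential coordinates, and let $M$ have columns $M_y=(v_y,1)$. The prediction $\psi(\varphi(p))$ is a function $\hat y(Mx)$, and it equals the mode whenever the pair is calibrated at $p$.

Fix a density $\rho$ with $\sqrt\rho\in C_c^\infty(0,1)$, and a constant $c_0>0$ with $c_0\rho(s)\le e^{-s}$. Mark each $y$ independently with probability $c_0\rho(x_y)e^{x_y}$. Given the marked set $\mathcal H$ and the unmarked coordinates, the marked coordinates are independent with density $\rho$.

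Let $\mathcal E$ be the event that $|\mathcal H|\ge c_0n/2$ and at least $K$ coordinates exceed $1$. Then $\Pr[\mathcal E^c]\le C/n$. On $\mathcal E$, the $K$ largest values $s_1>\dots>s_K$ occur at unmarked labels $a_1,\dots,a_K$.

For $a\notin\mathcal H$, let $k_a=\inf\{\|w\|^2:M_{\mathcal H}w=M_a\}\in[0,\infty]$. Then $k_a/(1+k_a)$, read as $1$ if $k_a=\infty$, is the $a$th diagonal entry of the projection onto the row space of $M_{\mathcal H\cup\{a\}}$. That projection has trace at most $d+1$.

We use exchangeability as in [5, Theorem 1]. On $\mathcal E$, condition on the set $\mathcal H\cup\{a_j\}$ and on the multiset of unmarked values. Then $a_j$ is uniform in that set. So the conditional mean of $\min(1,k_{a_j})$ is at most $Cd/n$.

Let $x^{(j)}$ be $x$ with coordinates $a_1$ and $a_j$ exchanged. Condition on $\mathcal H$ and the unmarked coordinates. If $k_{a_1}$ and $k_{a_j}$ are finite, the exchange has the same effect on $Mx$ as translating $x_{\mathcal H}$ by a vector of squared norm at most $2(s_1-s_j)^2(k_{a_1}+k_{a_j})$.

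Squared Hellinger distance is subadditive over products. Between $\rho^{\otimes\mathcal H}$ and its translate by $w$, it is therefore at most $\min(2,C\|w\|^2)$. So in all cases the squared Hellinger distance $h_j^2$ between the conditional laws of $Mx$ and $Mx^{(j)}$ satisfies
$$h_j^2\le C\big(1+(s_1-s_K)^2\big)\big(\min(1,k_{a_1})+\min(1,k_{a_j})\big).$$
The gap $s_1-s_K$ is distributed as $\sum_{i<K}Z_i/i$ for independent standard exponentials $Z_i$. Hence $\mathbb E[\mathbf 1_{\mathcal E}h_j^2]\le C(d/n)\ln^2(eK)$.

Two laws $P,P'$ at squared Hellinger distance $h^2$ satisfy $P(A)\le2P'(A)+2h^2$ for every event $A$. The exchange preserves the probability measure on $\mathcal E$, so
$$\Pr[\mathcal E,\ \hat y(Mx)=a_1]\le2\Pr[\mathcal E,\ \hat y(Mx)=a_j]+C\frac dn\ln^2(eK).$$
Averaging over $j\le K$ bounds the first term on the right by $2/K\le Cd/n$. ∎

For example, at $d=\lfloor n/\ln n\rfloor$ the best near-square loss is calibrated on a $1-o(1)$ fraction of the simplex. Every polytope embedding of that dimension is calibrated on an $o(1)$ fraction.

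## 6 Discussion and Conclusion

Nueve et al. established that low-dimensional surrogates have calibrated regions. Theorem 1 gives the largest possible size of such a region. For fixed $\epsilon\in(0,1)$, the least dimension that allows calibration on a $1-\epsilon$ fraction of the simplex is
$$(2+o(1))\,\frac{n\ln(1/\epsilon)}{\ln^2n}.$$

The result has several limitations. Uniform volume emphasizes noisy distributions, and a prior concentrated near the vertices may lead to a different trade-off. Our regions need not be strict in the sense of [12], so a report does not certify that its prediction is correct. The blocks in Proposition 2 live on widely separated scales, so the link needs high precision, and we claim no useful excess risk bound.

It would be valuable to determine the trade-off under a precision constraint, or under other Dirichlet priors. The asymptotics for $d=O((\ln\ln n)^2)$, where only our upper bound applies, remain open. So does the exact order in Theorem 9.

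## A Omitted Proofs

### A.1 Omitted Proof from §3

*Proof of Proposition 3.* We construct a random embedding with fixed block sizes. By Fubini's theorem, some realization has at least the average stable volume. After rescaling $\epsilon$, it suffices to use dimension at most $(2b+7\epsilon)D$.

Let $p\sim\operatorname{vol}$, let $a$ be its mode, and put $w=np-\mathbf 1$. Condition on $a\in[m]$, an event of probability $m/n$. In the exponential representation, $x_a/t\to1$ and $\sum_yx_y/n\to1$ in probability. Given $a$ and $x_a$, the other coordinates are independent exponentials truncated at $x_a$. Chebyshev's inequality therefore gives, in probability,
$$\frac{w_a}t\to1,\qquad\frac1m\sum_{y\in[m]\setminus\{a\}}w_y^2\to1,\qquad\frac1m\sum_{y\in[m]\setminus\{a\}}w_y^4\to9. \tag{9}$$
Since $D\to\infty$, we also have $w_a^2/m\to0$.

**Part 1 (Probes).** A *probe of size $k$* on a nonempty set $A\subseteq[m]$ is the block $\xi=Gw_A$, where $G\in\mathbb R^{k\times A}$ is a fresh standard Gaussian matrix. On the simplex, this is a linear measurement of $p$. Its *score* is $Z=G^\top\xi/\|\xi\|$, taken to be zero if $\xi=0$. If the current set is empty, we measure zero and keep it empty.

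Put $e=w_A/\|w_A\|$. Since $Ge$ is independent of $G(I-ee^\top)$, we can write
$$Z=\chi_ke+(I-ee^\top)g=g+\lambda w_A,\qquad\lambda=\frac{\chi_k-\langle g,e\rangle}{\|w_A\|}. \tag{10}$$
Here, given $p$ and the past, $g$ is a standard Gaussian vector and $\chi_k^2$ is chi-square with $k$ degrees of freedom.

**Part 2 (Sequential tests).** Choose $\mu>0$ with $2(\mu+\mu^2)\le\epsilon$. Consider the random walk from $0$ with $\mathcal N(-\mu^2/2,\mu^2)$ increments. Let $\pi_j>0$ be the probability that it stays above $-b$ for its first $j-1$ steps.

A Gaussian has decreasing mean residual life. So the expected overshoot below $-b$ is at most $\mathbb E[Y\mid Y\ge0]\le\mu+\mu^2$, where $Y\sim\mathcal N(\mu^2/2,\mu^2)$. Wald's identity gives
$$\mu^2\sum_{j\ge1}\pi_j\le2b+\epsilon .$$
Let $\gamma>0$ be a small constant, chosen below, and fix $R$ with $\pi_{R+1}<\gamma$.

Start from $A_1=[m]$. In round $j\le R$, probe $A_j$ with size $\lceil\mu^2\pi_jD\rceil$, obtaining the score $Z^{(j)}$. Then set
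$$A_{j+1}=\Big\{y\in A_j:\ \sum_{i\le j}\big(\mu Z_y^{(i)}-\mu^2/2\big)>-b\Big\}.$$
Extend the Gaussian vectors $g^{(j)}$ from (10) to $[m]$ using fresh coordinates. They are then independent standard Gaussians, independent of $p$. Define $A_j^0$ by the same recursion, with $g^{(i)}$ in place of $Z^{(i)}$. Each label lies in $A_j^0$ independently with probability $\pi_j$. By (9) and Chebyshev's inequality, both $|A_j^0|/m$ and $\|w_{A_j^0}\|^2/m$ tend to $\pi_j$ in probability.

We claim that $|A_j\triangle A_j^0|/m\to0$ for $j\le R+1$, and $t\lambda_j\to\mu$ for $j\le R$, both in probability. Suppose $t\lambda_i\to\mu$ for all $i<j$. By (9), all but $o(m)$ labels have $|w_y|\le\sqrt t$. For these labels, the partial sums in the two recursions differ by $O(t^{-1/2})$ while the label is active. Only $o(m)$ of the Gaussian walks come that close to $-b$ in their first $j-1$ steps. This proves the first assertion at $j$. Cauchy–Schwarz and (9) then give $\|w_{A_j}\|^2/m\to\pi_j$, and (10) gives $t\lambda_j\to\mu$.

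In particular, $|A_{R+1}|\le\gamma m$ with probability $1-o(1)$. Since $\lambda_jw_a\to\mu$, the partial sums for the mode converge to a walk with $\mathcal N(\mu^2/2,\mu^2)$ increments. The exponential of the negative of this walk is a martingale of mean one. By Doob's inequality, $a\in A_{R+1}$ with probability at least $1-e^{-b}-o(1)$.

**Part 3 (Isolating the mode).** Let $J=\lceil\ln t\rceil$ and $A'_0=A_{R+1}$. Define
$$n_j=16^{-j}\gamma m+\epsilon D,\qquad k_j=\big\lceil\epsilon D(2^{-j}+1/J)\big\rceil,\qquad q_j=\frac{k_j}{1+13D(4^{-j}\sqrt\gamma+1/t)}.$$
For $0\le j<J$, probe $A'_j$ with size $k_j$. Let $A'_{j+1}$ consist of the labels whose score exceeds $\sqrt{q_j}/4$.

By (9), we may assume that $w_a\ge t/2$ and that the sum of fourth powers there is at most $10m$. Suppose $a\in A'_j$ and $|A'_j|\le n_j$. Then $\|w_{A'_j}\|^2\le w_a^2+\sqrt{10mn_j}$, so
$$k_jw_a^2/\|w_{A'_j}\|^2\ge q_j .$$
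By (10), the mode is discarded only if $\chi_{k_j}<\sqrt{k_j}/2$, or if a centered Gaussian of variance at most one is at most $-\sqrt{q_j}/4$. Each event has probability $O(1/q_j)$.

Also $\mathbb E\|Z\|^2\le n_j+k_j\le4n_j\le64n_{j+1}$ and $|A'_{j+1}|\le16\|Z\|^2/q_j$. By Markov's inequality, $|A'_{j+1}|>n_{j+1}$ has probability $O(1/q_j)$. Finally,
$$\sum_{j<J}\frac1{q_j}\le\frac{J^2}{\epsilon D}+\frac{26\sqrt\gamma}\epsilon+\frac{13J^2}{\epsilon t}=\frac{26\sqrt\gamma}\epsilon+o(1).$$
Choose $\gamma$ so that the total failure probability in this part is at most $\epsilon/2$ for large $n$.

If no failure occurs, then $a\in A'_J$ and $|A'_J|\le n_J\le2\epsilon D$. A last block of size $\lfloor2\epsilon D\rfloor$ reads $p_y$ for each $y\in A'_J$, and the link returns the label with the largest reading. If $A'_J$ is empty or too large, this block measures zero and the link returns label $1$.

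The total dimension is at most
$$(2b+\epsilon)D+R+3\epsilon D+J+2\epsilon D\le(2b+7\epsilon)D .$$
Almost surely, each probe of a nonempty set is nonzero, no threshold is met with equality, and the coordinates of $p$ are distinct. So all sets, and the link, are locally constant in the measurements. Hence the embedding is almost surely stable whenever it returns the mode. ∎

### A.2 Omitted Proof from §4

*Proof of Lemma 7.* Let $k(s)=\big(s(1/\eta-s)\big)^{12}$ and $\zeta=kU'-2k'$. Near each endpoint of $\mathcal I$, the function $kU'$ is a polynomial that does not vanish at that endpoint. Hence $kU'$, $\zeta$ and $\zeta'$ are bounded, and $1/|U'|\le Ck$ near the endpoints.

Let $K=\operatorname{diag}(k(x))$, and let $P=KG^\top(GK^2G^\top)^{-1}GK$. This is an orthogonal projection of rank $d$, smooth on $\mathcal I^F$. With $E_y=e_ye_y^\top$, differentiation gives
$$k(x_y)\,\partial_yP=k'(x_y)\,(E_yP+PE_y-2PE_yP).$$
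For a $C^1$ field $v$, the field $K(I-P)v$ takes values in $\ker G$. The preceding formula yields
$$\operatorname{div}_\nu\big(K(I-P)v\big)=\langle k'-kU',v\rangle+\operatorname{tr}\big((I-P)(Dv)K\big)+\langle P\zeta+(2P-I)q,\,v\rangle. \tag{11}$$
Here scalar functions are evaluated at $x$, and $q_y=k'(x_y)P_{yy}$. Both $\|q\|_1$ and $\|q\|^2$ are $O(d)$. By (4), the expectation of (11) is zero whenever $v$ and $(Dv)K$ are bounded.

**Part 1 (Bounding $P\zeta$).** Take $v=\zeta(x)$. The first two terms of (11) sum to
$$\sum_{y\in F}\phi(x_y)-\sum_{y\in F}P_{yy}(k\zeta')(x_y),\qquad\text{where }\phi=(k\zeta)'-k\zeta U' .$$
The function $\phi$ is bounded and has $\nu$-mean zero. Since $F$ omits at most $d$ indices, the first sum has expectation $O(d)$. The second sum and $\langle q,\zeta\rangle$ are also $O(d)$. Hence
$$\mathbb E\|P\zeta\|^2\le Cd+C\big(d\,\mathbb E\|P\zeta\|^2\big)^{1/2},$$
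and so $\mathbb E\|P\zeta\|^2\le Cd$.

**Part 2 (Stein's equation).** Constants may now depend on the bounds on $f$ and $f'$. Define
$$h(s)=-e^{U(s)}\int_0^sfe^{-U}=e^{U(s)}\int_s^{1/\eta}fe^{-U},$$
so that $h'-hU'=-f$. Convexity of $U$ gives $|h|\le\|f\|_\infty/|U'|$ near the endpoints. It follows that $h'$, $g=h/k$ and $kg'=h'-k'g$ are all bounded.

Take $v=g\circ Af$. Then
$$Dv=\operatorname{diag}(g'\circ Af)+\operatorname{diag}(g)\,A\operatorname{diag}(f').$$
Since $(k'-kU')g+kg'=-f$, taking expectations in (11) gives
$$\mathbb E\,f^\top Af=\mathbb E\Big[-\sum_yP_{yy}(kg')(x_y)(Af)_y+\operatorname{tr}\big((I-P)\operatorname{diag}(g)A\operatorname{diag}(kf')\big)+\langle P\zeta+(2P-I)q,\,v\rangle\Big].$$
The trace is at most $C\operatorname{tr}A\le Cd$. By Cauchy–Schwarz, the bound $\sum_yP_{yy}^2\le d$ and Part 1, the other two terms have expectation at most $C(d\,\mathbb E\|Af\|^2)^{1/2}$. Since $A^2\preceq A$, we obtain
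$$\mathbb E\,f^\top Af\le Cd+C\big(d\,\mathbb E\,f^\top Af\big)^{1/2}.$$
The left side is finite, so it is $O(d)$. ∎
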